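# Calibration for Doubly Robust Inference without Overlap under Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for a population mean when outcomes are missing at random, only one of two working models is correct, and response probabilities can be arbitrarily small. We propose sequential entropy calibration, which fits the weights and the predictions jointly and selects its own trimming level. With no overlap assumption, it has a finite-sample risk bound and a finite-sample doubly robust confidence interval. If the outcome has $q>2$ moments and the inverse response probability has $(q+2)/(q-2)$ moments, the estimator is asymptotically linear with the efficient influence function under either model. This moment condition is necessary for uniform root-$N$ doubly robust inference, and it is strictly stronger than the condition that bounds the efficient variance. The risk bound is minimax optimal, with no logarithmic loss, for parametric models and, when outcomes are bounded, for high-dimensional sparse models.

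## 1 Introduction

Adjustment for nonresponse usually rests on a response propensity (RP) model or an outcome regression (OR) model. The augmented inverse probability weighting (AIPW) estimator of Robins et al. (1994) uses both and is consistent when one of them is right. Doubly robust *inference* asks in addition for one confidence interval that is valid in both cases (Vermeulen and Vansteelandt, 2015; Tan, 2020; van der Laan et al., 2024).

Calibration (Deville and Särndal, 1992) is a natural way to obtain such an interval. Kwon, Kim and Qiu (2025), henceforth KKQ, add debiasing and orthogonality constraints to generalized entropy calibration (GEC). Their Theorem 1 gives an asymptotic expansion and a normal limit under either parametric model. It requires strong overlap, meaning that response probabilities are bounded away from zero. It also requires the misspecified model to have a unique limit with bounded weights. KKQ leave the case of vanishing probabilities open.

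Small probabilities can rule out the root-$N$ rate (Khan and Tamer, 2010), and several remedies are known. Ma and Wang (2020) trim and correct the weighting estimator under a correct RP model with regularly varying tails. Heiler and Kazak (2021) study untrimmed estimators, and Hirshberg and Wager (2021) obtain efficiency with square-integrable weights and a consistent outcome regression. Ma, Sant'Anna, Sasaki and Ura (2026) retain double robustness after trimming by assuming that a regression on the propensity score is smooth near zero. Dorn (2026) justifies Wald intervals under polynomial tails, bounded conditional outcome moments and rate conditions on the two nuisance estimators. Zhang et al. (2023) treat sparse models in which the response rate decays with the sample size. For known probabilities and bounded outcomes, Ma, Zhu, Jiao and Wainwright (2022) find the minimax risk in the related bandit problem. None of these results determines how much overlap is needed when all we know is that one of two models is correct.

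We answer this question with a new method, sequential entropy calibration (SEC). Let $\pi_0$ be the true response probability, and suppose that the outcome has $q>2$ moments.

1. For every distribution of $\pi_0$ and every sample size, SEC has an explicit risk bound and a valid confidence interval. Neither uses knowledge of that distribution or any assumption on the wrong model (Theorem 1).
2. The conclusions of KKQ's Theorem 1 hold for SEC with strong overlap replaced by $\mathbb E\,\pi_0^{-(q+2)/(q-2)}<\infty$. The influence function is the efficient one under either model (Theorem 2).
3. This condition is necessary and sufficient for the root-$N$ rate to be attainable uniformly. When it fails, SEC attains the slower minimax rate (Theorem 3 and Corollary 2). With known probabilities the exponent $q/(q-2)$ suffices, so double robustness has a cost.
4. For bounded outcomes, we find the sparsity level up to which root-$N$ inference is possible, as a function of overlap (Corollary 3).

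The construction borrows several ideas. Choosing forecasts by a fixed-point argument so that a mixture of tests cannot grow is the defensive forecasting of Vovk et al. (2005); see also Perdomo and Recht (2025). The second-order exponential weights follow Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015). Kim et al. (2022) showed that predictions calibrated against a class of propensity models can replace propensity weighting. Sequentially fitted AIPW scores appear in Luedtke and van der Laan (2016). Our contribution is a set of calibration functions, localized by the size of the weights, that controls the bias and variance at the optimal order under either model, together with the lower bounds.

Section 2 gives the setup and Section 3 the method. Section 4 states its properties, Section 5 its optimality, and Section 6 the high-dimensional results. Section 7 concludes. Proofs are in the supplementary material (SM) after the references.

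## 2 Basic setup

Let $(x_i,y_i,\delta_i)$, $i=1,\ldots,N$, be independent copies of $(X,Y,\delta)$. We observe $(x_i,\delta_i,\delta_iy_i)$ and assume $\delta\perp Y\mid X$. The target is $\theta=\mathbb E(Y)$. Write
$$\pi_0(x)=\mathbb P(\delta=1\mid x),\qquad m_0(x)=\mathbb E(Y\mid x),\qquad v(x)=\operatorname{Var}(Y\mid x),$$
and let $\|\cdot\|_r$ denote the $L^r$ norm of a random variable.

If $u$ and $\mu$ are forecasts of $\pi_0(x)$ and $m_0(x)$, the AIPW score has conditional bias
$$\mathbb E\{\mu+\delta(Y-\mu)/u\mid x\}-m_0(x)=\{\pi_0(x)/u-1\}\{m_0(x)-\mu\}.\tag{2.1}$$
When one model is wrong, only one factor is small, and weak overlap magnifies the product. We will choose the forecasts so that these products nearly cancel over the sample.

The RP model is represented by a finite set $\Pi$ of functions with values in $[0,1]$. The OR model is represented by a finite set $\mathcal M$ of real functions that includes zero. Both sets may depend on $N$, and a parametric model is represented by a fine grid. Let $d\in[1,N]$ satisfy $\max(|\Pi|,|\mathcal M|)\le e^d$. For $q\in(2,\infty]$, put
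$$a=1-\frac1q,\qquad \kappa=\frac{q+2}{q-2},\qquad B=\Big(\frac Nd\Big)^{1/q},\qquad \nu(t)=\max\{d\,t^{-1/a},\,t^{-1-2/q}\}.\tag{2.2}$$
Thus $a=\kappa=B=1$ when $q=\infty$, and $1/(\kappa+1)=1/2-1/q$ in all cases. Let $[y]_B$ be the projection of $y$ onto $[-B,B]$, and write $\bar y=[y]_B$.

## 3 Sequential entropy calibration

The units are processed in order. For unit $i$ we choose forecasts $(\hat\pi_i,\hat m_i)\in[0,1]\times[-B,B]$ from $x_i$ and the preceding units. The procedure runs in stages $k=0,1,\ldots$, and later stages admit larger weights. Let $k_i$ be the stage of unit $i$, with $k_1=0$, and let $I_k=\{i:k_i=k\}$.

In stage $k$, we divide the forecast probabilities $u$ into overlapping cells using
$$h_l(u)=\big(1-|\min\{\log_2(1/u),\,k+1\}-l|\big)_+,\qquad l=0,\ldots,k+1.$$
These functions are continuous on $[0,1]$ and sum to one. For $l\le k$, $h_l(u)>0$ implies $2^{-l-1}<u<2^{-l+1}$. In the last cell $u<2^{-k}$, and this cell will be trimmed.

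For a trial forecast $(u,\mu)$ and candidates $\pi\in\Pi$ and $m\in\mathcal M$, define
$$\xi=\delta-u,\quad \zeta=\frac{\delta(\bar y-\mu)}{2B},\quad \Gamma_\pi=\frac{\pi(x)-u}{\pi(x)+u},\quad \Delta_m=\frac{[m(x)]_B-\mu}{2B},\quad \rho=\frac{2^{-l}}u .$$
Each cell $l\le k+1$ carries the calibration function
$$z=\xi/2,\tag{3.1}$$
with initial weight $w(z)=2^{l-k-3}$. Each cell $l\le k$ also carries, for all $m\in\mathcal M$, $\pi\in\Pi$ and $\sigma\in\{-1,0,1\}$, the functions
$$z=\Delta_m\{(\sigma\rho-\Delta_m)\xi+2\zeta\}/200,\tag{3.2}$$
$$z=\Gamma_\pi(3\xi+2\sigma\rho\zeta)/200,\tag{3.3}$$
each with initial weight $w(z)=2^{l-k-2}e^{-d}/6$. Functions in different cells are counted separately. The initial weights sum to at most one, and $|z|\le1/2$ in the cell of $z$. A product containing a factor $h_l=0$ is read as zero.

The term $\rho\Delta_m\xi$ in (3.2) is proportional to $(\delta/u-1)\Delta_m$, so it is a covariate balancing term. The term $\rho\Gamma_\pi\zeta$ in (3.3) makes the weighted residuals orthogonal to the direction of each RP candidate. It takes the place of KKQ's orthogonality constraint and needs no derivatives. For a correct candidate, the other terms have a positive mean that offsets the variance of $z$. Function (3.1) limits the number of respondents with large weights.

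Let $z_i$ and $h_{li}$ be the values at unit $i$ and its forecasts. For $z$ in cell $l$ of stage $k$, put
$$S_n(z)=\sum_{i\in I_k,\ i\le n}h_{li}(z_i-z_i^2),\qquad \lambda_i(z)=w(z)\exp\{S_{i-1}(z)\}.$$
The multiplier $\lambda_i(z)$ minimizes $w(z)G\{\lambda/w(z)\}-\lambda S_{i-1}(z)$ for the exponential tilting entropy $G(\lambda)=\lambda\log\lambda-\lambda$. Every $z$ is linear in $(\xi,\zeta)$. Hence, at $x=x_i$,
$$\sum_{l=0}^{k+1}\ \sum_{z\text{ in cell }l}\lambda_i(z)h_l(u)z=A_1(u,\mu)\,\xi+A_2(u,\mu)\,\zeta$$
for continuous functions $A_1$ and $A_2$ that do not involve $(\delta_i,y_i)$. We choose the forecasts to satisfy
$$A_1(\hat\pi_i,\hat m_i)(u-\hat\pi_i)\le0,\qquad A_2(\hat\pi_i,\hat m_i)(\mu-\hat m_i)\le0\tag{3.4}$$
for all $(u,\mu)\in[0,1]\times[-B,B]$. At an interior point, these are the two calibration equations $A_1=A_2=0$.

Put $\hat\omega_i=1/\hat\pi_i$ and $\chi_i=\sum_{l\le k_i}h_{li}$. Stage $k$ ends after the first unit at which the sum of $1-\chi_i$ over that stage reaches
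$$n_k=4^{\kappa+2}\nu(2^{-k}).$$
The next unit starts stage $k+1$ with fresh multipliers. As in Ma and Wang (2020), the trimming level is thus chosen by comparing it with the number of trimmed units. The SEC estimator is
$$\hat\theta_{\rm SEC}=\frac1N\sum_{i=1}^N\hat\eta_i,\qquad \hat\eta_i=\chi_i\{\hat m_i+\delta_i\hat\omega_i(\bar y_i-\hat m_i)\}.\tag{3.5}$$

**Lemma 1.** *For every data set, (3.4) has a solution at each step, and it can be chosen measurably. Moreover, $S_n(z)\le\log\{1/w(z)\}$ for every $n$ and every calibration function $z$.*

## 4 Statistical properties

We use two conditions.

**Condition 1.** $\|Y\|_q\le C_Y$, where $C_Y=1$ if $q=\infty$.

**Condition 2.** Either $\|\pi-\pi_0\|_1\le d/N$ for some $\pi\in\Pi$, or $\|m-m_0\|_1\le d/N$ for some $m\in\mathcal M$.

Condition 1 bounds a marginal moment only, so $m_0$ and $v$ may be unbounded. Condition 2 says that one model is correct up to a small discretization error. Below, $C$ denotes constants that depend only on $q$ and $C_Y$.

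Let $F$ be any distribution function on $[0,1]$ such that
$$\mathbb P\{\pi_0(X)\le t\}\le F(t)\quad\text{for all }t.\tag{4.1}$$
This is no restriction, since $F$ can be the distribution function of $\pi_0(X)$. With $U\sim F$, define
$$t_*=\min\{t\in(0,1]:NF(t)\ge\nu(t)\},\qquad J=\mathbb E\{\max(U,t_*)^{-\kappa}\},$$
$$r_N(d,F)=\frac1{t_*}\Big(\frac dN\Big)^{1-1/q}+v_N,\qquad v_N=\frac{J^{1/2-1/q}}{\sqrt N}.\tag{4.2}$$
The minimum exists because $F$ is right-continuous and $d\le N$.

The confidence interval uses the observable quantities
$$\Omega_n=\sum_{i\le n}\chi_i\hat\omega_i^{\kappa},\qquad R_n=N^{1/q}\{n_{k_n}^{\,a}+(N+\Omega_n)^{1/(\kappa+1)}\},$$
where $k_0=0$. Given $\alpha\in(0,1)$, form $L=\lceil2/\alpha\rceil$ disjoint blocks of size $N'=\lfloor N/L\rfloor$, and suppose $N'\ge d$. Run SEC on each block with $N'$ in place of $N$. Let $\hat\theta^{(b)}$ and $R^{(b)}$ be the estimate and the final value of $R_n$ in block $b$. The interval is
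$$\hat\theta^{(1)}\ \pm\ \frac{C_0}{\alpha N'}\max_{2\le b\le L}R^{(b)}.\tag{4.3}$$

**Theorem 1.** *Under Conditions 1 and 2, the following hold for every $N$ and every $F$ satisfying (4.1).*

*(a) $\mathbb E|\hat\theta_{\rm SEC}-\theta|\le C\,r_N(d,F)$.*

*(b) There is a constant $C_0$, depending only on $q$ and $C_Y$, for which (4.3) covers $\theta$ with probability at least $1-\alpha$. Its expected length is at most $C_\alpha r_N(d,F)$, where $C_\alpha$ depends only on $\alpha$, $q$ and $C_Y$.*

*(c) If $d\le N^{c_q}$, where $c_q=(q-2)^2/\{2(q-1)^2(q+2)\}$ and $c_\infty=0$, then $r_N(d,F)\le2v_N$.*

Neither the estimator nor the interval uses $F$. For a normal limit, we add a requirement on the candidate sets.

**Condition 3.** As $N\to\infty$, $\min_{\pi\in\Pi}\|\pi-\pi_0\|_1\to0$ and $\min_{m\in\mathcal M}\|m-m_0\|_q\to0$.

No rate is required, and for $q<\infty$ the statistician can always arrange this. Enumerate the rational linear combinations of indicators of rectangles with rational endpoints. They are dense in $L^q$ for every law of a Euclidean covariate. Add the first $N$ of them to $\mathcal M$, and add their projections onto $[0,1]$ to $\Pi$.

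**Theorem 2.** *Let $2<q<\infty$, and fix a law with*
$$\mathbb E|Y|^q<\infty,\qquad \mathbb E\{\pi_0(X)^{-(q+2)/(q-2)}\}<\infty.\tag{4.4}$$
*Suppose that Condition 3 holds, and that Condition 2 holds with $d\le N^{c_q}$ for all large $N$. Then*
$$\hat\theta_{\rm SEC}=\frac1N\sum_{i=1}^N\Big[m_0(x_i)+\frac{\delta_i}{\pi_0(x_i)}\{y_i-m_0(x_i)\}\Big]+o_p(N^{-1/2}),$$
*and $\sqrt N(\hat\theta_{\rm SEC}-\theta)\to N(0,V)$ in distribution, where $V=\operatorname{Var}\{m_0(X)\}+\mathbb E\{v(X)/\pi_0(X)\}$. Moreover,*
$$\hat V=\frac1{N-1}\sum_{i=1}^N(\hat\eta_i-\hat\theta_{\rm SEC})^2\to V\quad\text{in probability}.$$

If $V>0$, the Wald interval $\hat\theta_{\rm SEC}\pm z_{\alpha/2}(\hat V/N)^{1/2}$, with $z_{\alpha/2}$ the upper normal quantile, is therefore asymptotically exact under either model. The variance $V$ is the nonparametric efficiency bound (Hahn, 1998). We now specialize to the working models of KKQ.

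**Corollary 1.** *Consider models $\pi(x;\phi)$ and $b(x)^\top\beta$ of fixed dimension. Form $\Pi$ and $\mathcal M$ from the parameter values with coordinates in $N^{-1}\mathbb Z\cap[-N,N]$, together with the $N$ step functions above, and take $d=\log\max(|\Pi|,|\mathcal M|)$. Assume (4.4) for some $2<q<\infty$, and one of the following:*

*(i) $\pi_0=\pi(\cdot;\phi_0)$ for an interior point $\phi_0$, and $\|\pi(\cdot;\phi)-\pi_0\|_1=O(\|\phi-\phi_0\|)$ as $\phi\to\phi_0$;*

*(ii) $m_0=b^\top\beta_0$ and $\mathbb E\|b(X)\|<\infty$.*

*Then the conclusions of Theorem 2 hold.*

**Remark 1.** KKQ's overlap condition implies the second part of (4.4) for every $q$, and their Conditions 3(i) and 5(i) imply the regularity in (i) and (ii). Their Conditions 3(ii)–(iv), 4 and 5(ii), on nuisance estimates, their limits and nonsingularity, are not needed. Our only additional assumption is a moment of $Y$ of order above two.

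**Remark 2.** Under a correct RP model, KKQ's Corollary 2 gives, in their notation,
$$V_{\rm GEC}-V=\mathbb E\big[(\pi_0^{-1}-1)\{m_0-z(\phi_0)^\top\gamma^*\}^2\big]\ge0 .$$
So SEC is strictly more efficient unless $m_0$ lies in the span of their calibration covariates. When only the linear OR model is correct, $V_{\rm GEC}$ can be smaller than $V$, because GEC exploits linearity.

## 5 Minimax optimality

A lower bound for a correct OR model is also a lower bound for doubly robust inference. Let $\mathcal P(s,p,F)$ consist of the missing-at-random laws with $X\in\mathbb R^p$ that satisfy (4.1), $\|Y\|_q\le1$ and $\max_j\|X_j\|_q\le1$, and for which $m_0(x)=x^\top\beta$ with at most $s$ nonzero coefficients, all in $[-1,1]$.

We call $\epsilon$ a *lower bound* for a class of laws if both of the following hold:

- every estimator errs by at least $\epsilon$ with probability at least $1/4$ under some law in the class;
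- for $\alpha<1/4$, every interval with coverage at least $1-\alpha$ throughout the class has expected length at least $(1-4\alpha)\epsilon$ under some law in it.

**Theorem 3.** *Let $q\in(2,\infty]$ and $1\le d\le N$, and let $F$ be any distribution function on $[0,1]$.*

*(a) For $p\ge2$, $v_N/24$ is a lower bound for $\mathcal P(1,p,F)$.*

*(b) If $2\le s\le p^{1/3}$, $d\le s\log p$ and $t_*\le1/4$, then $\{d/(Nt_*)\}^{1-1/q}/216$ is a lower bound for $\mathcal P(s,p,F)$.*

Part (a) matches the second term of (4.2). Part (b) matches the first term when $q=\infty$.

**Corollary 2.** *Let $2<q<\infty$ and $d\le N^{c_q}$, and fix $F$. Let $\mathcal Q_N$ be the class of all laws satisfying (4.1), Condition 1 with $C_Y=1$, and Condition 2. Suppose that $\mathcal Q_N$ contains $\mathcal P(1,p,F)$ for some $p\ge2$, as it does for the sets of Corollary 1 with $b(x)=x$. Then the minimax absolute error over $\mathcal Q_N$ is of order $v_N$, and so is the minimax expected length of intervals of fixed level $1-\alpha>3/4$. In particular, they are $O(N^{-1/2})$ if and only if*
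$$\int t^{-(q+2)/(q-2)}\,dF(t)<\infty .$$
*For $F(t)=t^{\gamma-1}$ with $\gamma>1$,*
$$v_N\asymp\begin{cases}N^{-1/2},&1/q+1/\gamma<1/2,\\ N^{-1/2}(\log N)^{1/2-1/q},&1/q+1/\gamma=1/2,\\ N^{-(q-1)(\gamma-1)/(q\gamma+2)},&1/q+1/\gamma>1/2.\end{cases}$$

**Remark 3.** By Hölder's inequality, $\int t^{-q/(q-2)}dF(t)<\infty$ already bounds $\mathbb E(Y^2/\pi_0)$ uniformly. The efficient variance is then bounded, and weighting by known probabilities attains the root-$N$ rate. Double robustness needs more. With four outcome moments, it needs three inverse moments of $\pi_0$ instead of two. For $q=4$ and $\gamma=7/2$, the best doubly robust rate is $N^{-15/32}$. The reason is that, without a correct RP model, units that always respond and have large outcomes can be indistinguishable from units that rarely respond. They then receive the same large weights.

**Remark 4.** The necessity in Corollary 2 concerns uniformity over laws, including the law of $X$. At a single fixed law, less may suffice. Also, when $q<\infty$ and $d>N^{c_q}$, the bound in Theorem 3(b) is smaller than the first term of (4.2) by the factor $t_*^{1/q}$. We do not determine the exact rate in that case.

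## 6 High-dimensional covariates

Theorem 1 depends on the working models only through $d$, so it applies unchanged when $p>N$. Suppose that $|Y|\le1$ and $X\in[-1,1]^p$. Suppose also that either $\pi_0(x)=\operatorname{expit}(x^\top\phi)$ or $m_0(x)=x^\top\beta$, where the correct model has at most $s$ nonzero coefficients, each in $[-N,N]$. Let $\Pi$ and $\mathcal M$ consist of the functions of these forms with coefficients in $N^{-1}\mathbb Z$. Rounding changes the correct function by at most $s/N$. Hence Condition 2 holds with $d=s\log\{p(2N^2+1)\}$.

**Corollary 3.** *In this setting, restrict the laws to satisfy $\mathbb P\{\pi_0(X)\le t\}\le t^{\gamma-1}$ for a fixed $\gamma>1$. Let $p\ge N$, $2\le s\le p^{1/3}$ and $s\log p=o(N)$. Then the minimax absolute error, and the minimax expected length of intervals of fixed level $1-\alpha>3/4$, are of order*
$$\frac1{\sqrt N}+\Big(\frac{s\log p}N\Big)^{1-1/\gamma}.$$
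*They are attained by (3.5) and (4.3) without knowledge of $\gamma$. Root-$N$ doubly robust inference is possible if and only if $\gamma>2$ and*
$$s\log p=O\big(N^{(\gamma-2)/(2\gamma-2)}\big).$$

As $\gamma\to\infty$, the exponent tends to $1/2$, which is the sparsity level known under strong overlap (Athey et al., 2018; Liu et al., 2023; Wang and Shah, 2024). For comparison, the heuristic argument in KKQ's Section 6 requires $s^3\log^2p=o(N)$ and sparse limits for both models. Corollary 3 needs neither sparsity of the wrong model nor an eigenvalue condition.

## 7 Conclusion

Doubly robust inference does not require strong overlap. With $q$ outcome moments, uniform root-$N$ inference requires exactly $(q+2)/(q-2)$ inverse moments of the response probability, and sequential calibration attains the optimal rate on both sides of this threshold.

The method has practical limitations. It uses $q$, the interval (4.3) also uses $C_Y$, and the constants have not been optimized. Unlike GEC weights, its weights depend on earlier outcomes and on the order of the units. Evaluating (3.4) involves every candidate, and the number of candidates is polynomial in $N$ for fixed parametric models but exponential in $s$ for sparse ones. Faster algorithms, numerical comparisons and the remaining case in Remark 4 are left for future work.

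## Supplementary material

### S.1 Proof of Lemma 1

Map $(u,\mu)$ to the projection of $(u+A_1,\mu+A_2)$ onto $[0,1]\times[-B,B]$. This map is continuous, so it has a fixed point by Brouwer's theorem, and its fixed points are the solutions of (3.4). The map is also measurable in the data. The Kuratowski–Ryll-Nardzewski selection theorem therefore gives a measurable solution.

For $|z|\le1/2$ and $h\in[0,1]$, we have $e^{h(z-z^2)}\le(1+z)^h\le1+hz$. Hence, within a stage, unit $i$ increases $\sum_zw(z)e^{S_n(z)}$ by at most
$$A_1(\hat\pi_i,\hat m_i)(\delta_i-\hat\pi_i)+A_2(\hat\pi_i,\hat m_i)\frac{\delta_i(\bar y_i-\hat m_i)}{2B}.$$
This is nonpositive by (3.4) with $(u,\mu)=(\delta_i,\bar y_i)$. The sum starts at or below one, so each of its terms stays at or below one. ∎

For (3.1), $z-z^2\ge(\delta-3u)/4$, because $(\delta-u)^2\le\delta+u$. Also $u\le2^{1-l}$ in every cell. Lemma 1 therefore gives
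$$\sum_{i\in I_k,\,i\le n}h_{li}\delta_i\le6\cdot2^{-l}\sum_{i\in I_k,\,i\le n}h_{li}+3(k+3-l),\qquad l\le k+1.\tag{S.1}$$
For the functions (3.2) and (3.3), it gives
$$S_n(z)\le C(d+k-l),\qquad l\le k.\tag{S.2}$$

### S.2 Bias and variance

Let $\mathcal F_i$ be generated by the first $i$ observations, and let $\mathbb E_i$ denote expectation given $\mathcal F_{i-1}$ and $x_i$. The stage $k_i$ is $\mathcal F_{i-1}$-measurable, and the forecasts are constants under $\mathbb E_i$. In this subsection, $\tau$ is a stopping time with $1\le\tau\le N$, and $P_k=\mathbb P(k_\tau\ge k)$.

Put $\bar m(x)=\mathbb E([Y]_B\mid x)$. Condition 1 gives $\|\bar m\|_q\le C_Y$ and
$$\|\bar m-m_0\|_1\le CBd/N.\tag{S.3}$$
Indeed, the left side is at most $C_Y^qB^{1-q}$ if $q<\infty$, and it is zero if $q=\infty$. Write $\pi_i=\pi_0(x_i)$, $m_i=m_0(x_i)$ and $\bar m_i=\bar m(x_i)$. For units with $\chi_i>0$, set
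$$g_i=\pi_i+\hat\pi_i,\qquad \Gamma_i=\frac{\pi_i-\hat\pi_i}{g_i},\qquad \Delta_i=\frac{\bar m_i-\hat m_i}{2B}.$$
Then $\mathbb E_i\xi_i=g_i\Gamma_i$ and $2\pi_i=g_i(1+\Gamma_i)$. By missingness at random, $\mathbb E_i\zeta_i=\pi_i\Delta_i$.

For $z$ of the form (3.2) or (3.3), let $z^\circ_i$ be $z_i$ with $\Delta_m$ replaced by $\Delta_i$, or with $\Gamma_\pi$ replaced by $\Gamma_i$. Let $G_i$ denote $\Delta_i$ in the first case and $\Gamma_i$ in the second. In the cell of $z$ we have $\rho_i\le2$, and $|\xi_i|$ and $|\zeta_i|$ are at most $\max(\delta_i,\hat\pi_i)$. Hence
$$200|z_i^\circ|\le7|G_i|\max(\delta_i,\hat\pi_i),\qquad 200^2\,\mathbb E_i(z_i^\circ)^2\le49g_iG_i^2.\tag{S.4}$$
The same bounds hold for $z_i$, with $\Delta_m$ or $\Gamma_\pi$ in place of $G_i$. In the two cases, direct calculation gives
$$200\,\mathbb E_iz_i^\circ=\sigma\rho_ig_i\Gamma_i\Delta_i+g_i\Delta_i^2,\qquad 200\,\mathbb E_iz_i^\circ=\sigma\rho_ig_i\Gamma_i\Delta_i+(3+\sigma\rho_i\Delta_i)g_i\Gamma_i^2 .$$
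Note that $\rho_ig_i\Gamma_i=2^{-l}(\pi_i\hat\omega_i-1)$. In both cases, therefore,
$$200\,\mathbb E_i\{z_i^\circ-2(z_i^\circ)^2\}\ge\sigma2^{-l}(\pi_i\hat\omega_i-1)\Delta_i+\tfrac12g_iG_i^2 .\tag{S.5}$$

Let $\varepsilon_i$ be $\Delta_m-\Delta_i$ or $\Gamma_\pi-\Gamma_i$ at unit $i$. Then $|z_i-z_i^\circ|\le C|\varepsilon_i|(\delta_i+\hat\pi_i)$. In the first case, $g_i|\varepsilon_i|\le|m(x_i)-\bar m_i|/B$. In the second,
$$g_i|\varepsilon_i|=\frac{2\hat\pi_i|\pi(x_i)-\pi_i|}{\pi(x_i)+\hat\pi_i}\le2|\pi(x_i)-\pi_i|.$$
With $\epsilon=|m-\bar m|/B$ or $\epsilon=|\pi-\pi_0|$, respectively, it follows that
$$\mathbb E_i\big|(z_i-z_i^2)-\{z_i^\circ-(z_i^\circ)^2\}\big|\le C\epsilon(x_i).\tag{S.6}$$

The first lemma shows that the biases (2.1) nearly cancel under either model.

**Lemma S1.** *Under Conditions 1 and 2,*
$$\mathbb E\Big|\sum_{i\le\tau}\chi_i(\pi_i\hat\omega_i-1)(\bar m_i-\hat m_i)\Big|\le CBd\,\mathbb E\,2^{k_\tau}.$$

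*Proof.* Use the candidate in Condition 2. By (S.3) and $B\ge1$, it has $N\|\epsilon\|_1\le Cd$. Fix $l\le k$, and let sums run over $i\in I_k$ with $i\le\tau$. For $\sigma=\pm1$, let $z$ be the corresponding function in cell $l$. Put $f_i=z_i^\circ-(z_i^\circ)^2$ and
$$Z_\sigma=\sum h_{li}\{\mathbb E_if_i-f_i-\mathbb E_i(z_i^\circ)^2\},\qquad X_{kl}=\sum h_{li}(\pi_i\hat\omega_i-1)\Delta_i .$$
By (S.4), $|f_i|\le1.035|z_i^\circ|\le0.04$. Since $e^x\le1+x+0.72x^2$ for $|x|\le1$, the exponential of each summand of $Z_\sigma$ has conditional mean at most one. Hence $\mathbb Ee^{Z_\sigma}\le1$. As $Z_\sigma=0$ on $\{k_\tau<k\}$,
$$\mathbb E(Z_\sigma)_+\le\mathbb E\big(e^{Z_\sigma};\,k_\tau\ge k\big)\le P_k.$$
By (S.5), for both signs,
$$\sigma2^{-l}X_{kl}/200\le Z_\sigma+S_\tau(z)+\Big|\sum h_{li}f_i-S_\tau(z)\Big|.$$
By (S.2), $\mathbb E\{S_\tau(z)\}_+\le C(d+k-l)P_k$. The event $\{i\in I_k,\ i\le\tau\}$ is independent of $x_i$ and has probability at most $P_k$. So (S.6) bounds the mean of the last term by $CNP_k\|\epsilon\|_1\le CdP_k$. Taking positive parts and adding the two signs gives
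$$\mathbb E|X_{kl}|\le C2^l(d+k-l)P_k .$$
The sum in the lemma equals $2B\sum_k\sum_{l\le k}X_{kl}$. The result follows from $\sum_{l\le k}2^l(d+k-l)\le Cd2^k$ and $\sum_k2^kP_k\le2\,\mathbb E2^{k_\tau}$. ∎

Write $\|R_\tau\|=\|R_\tau\|_{\kappa+1}$. The definitions give $2\le n_{k+1}/n_k\le4$ and $n_k^a\ge d^a2^k$. Consequently,
$$Bd\,2^{k_n}\le N^{1/q}n_{k_n}^a\le R_n,\qquad \sqrt N\le R_n,\qquad \sum_{i\le n}(1-\chi_i)\le\sum_{k\le k_n}(n_k+1)\le4n_{k_n}.\tag{S.7}$$

**Lemma S2.** *For every function $f\ge0$, every $m\in\mathcal M$ and every $\pi\in\Pi$:*

*(a)* $\ \mathbb E\sum_{i\le\tau}\chi_i\hat\omega_i^{\kappa+1}g_i\le C(N^{-1/q}\|R_\tau\|)^{\kappa+1}$;

*(b)* $\ \mathbb E\sum_{i\le\tau}\chi_i\hat\omega_i^2g_if(x_i)\le C\|f\|_{q/2}\|R_\tau\|^2$;

*(c)* $\ \mathbb E\sum_{i\le\tau}\chi_i\hat\omega_i^2g_i(\bar m_i-\hat m_i)^2\le C\|m-\bar m\|_q^2\|R_\tau\|^2+CB^2d\,\mathbb E4^{k_\tau}$;

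*(d)* $\ \mathbb E\sum_{i\le\tau}\chi_i(\pi_i-\hat\pi_i)^2\le CN\|\pi-\pi_0\|_1+Cd\,\mathbb E2^{k_\tau}$.

*Proof.* In cell $l\le k$, the weight $\hat\omega_i$ is within a factor two of $2^l$. Multiply (S.1) by $2^{l(\kappa+1)}$ and sum over $l\le k\le k_\tau$. This gives
$$\sum_{i\le\tau}\chi_i\hat\omega_i^{\kappa+1}(\delta_i+\hat\pi_i)\le C\{\Omega_\tau+2^{k_\tau(\kappa+1)}\}\le C(N^{-1/q}R_\tau)^{\kappa+1},$$
and (a) follows by taking expectations.

For (b), apply Hölder's inequality with the conjugate exponents $(\kappa+1)/2$ and $q/2$ to the measure $\mathbb E\sum_{i\le\tau}\chi_ig_i(\cdot)$. Since $\chi_ig_i\le2$, the left side of (b) is at most
$$\Big(\mathbb E\sum_{i\le\tau}\chi_i\hat\omega_i^{\kappa+1}g_i\Big)^{2/(\kappa+1)}(2N)^{2/q}\|f\|_{q/2}.$$
Now use (a).

For (c), take (3.2) with $\sigma=0$. Then $200\,\mathbb E_iz_i=g_i\Delta_m^2-2\pi_i\Delta_m\varepsilon_i$. By (S.4) and $2|\Delta_m\varepsilon_i|\le\Delta_m^2/4+4\varepsilon_i^2$,
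$$200\,\mathbb E_i(z_i-z_i^2)\ge\tfrac12g_i\Delta_m^2-4g_i\varepsilon_i^2\ge\tfrac14g_i\Delta_i^2-5g_i\varepsilon_i^2 .$$
Multiply by $4^lh_{li}$, sum over units, cells and stages, and use (S.2). We obtain
$$\mathbb E\sum_{i\le\tau}\chi_i\hat\omega_i^2g_i\Delta_i^2\le C\,\mathbb E\sum_{i\le\tau}\chi_i\hat\omega_i^2g_i\varepsilon_i^2+Cd\,\mathbb E4^{k_\tau}.$$
As $2B|\varepsilon_i|\le|m(x_i)-\bar m_i|$, part (c) follows from (b).

For (d), take (3.3) with $\sigma=0$. By (S.5) and (S.6),
$$(\pi_i-\hat\pi_i)^2\le2g_i\Gamma_i^2\le800\,\mathbb E_i(z_i-z_i^2)+C|\pi(x_i)-\pi_i|.$$
Multiply by $h_{li}$, sum, and use (S.2) with $\sum_{l\le k}(d+k-l)\le Cd2^k$. ∎

**Lemma S3.** *Under Conditions 1 and 2, $\mathbb E|\sum_{i\le\tau}(\hat\eta_i-\theta)|\le C\|R_\tau\|$.*

*Proof.* Put $M_i=\chi_i\hat\omega_i\{\delta_i(\bar y_i-\hat m_i)-\pi_i(\bar m_i-\hat m_i)\}$, so that $\mathbb E_iM_i=0$. Then
$$\hat\eta_i=m_i+M_i+\chi_i(\pi_i\hat\omega_i-1)(\bar m_i-\hat m_i)-(1-\chi_i)\bar m_i+(\bar m_i-m_i).\tag{S.8}$$
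The stopped sum of $m_i-\theta$ has $L^2$ norm at most $C\sqrt N$. Next,
$$\mathbb E_iM_i^2\le\chi_i\hat\omega_i^2g_i\{\mathbb E(Y^2\mid x_i)+(\bar m_i-\hat m_i)^2\}.$$
Lemma S2(b), Lemma S2(c) with $m=0$, and (S.7) give $\mathbb E(\sum_{i\le\tau}M_i)^2\le C\|R_\tau\|^2$. The third term of (S.8) is bounded by Lemma S1. For the last two terms, Hölder's inequality, (S.7) and (S.3) give
$$\mathbb E\sum_{i\le\tau}\{(1-\chi_i)|\bar m_i|+|\bar m_i-m_i|\}\le CN^{1/q}(\mathbb E\,n_{k_\tau})^a+CBd.\tag{S.9}$$
Each of the resulting $L^1$ bounds is at most $C\|R_\tau\|$, by (S.7) and $1/a\le\kappa+1$. ∎

### S.3 The size of $R_N$

Write $F(t-)$ for the left limit of $F$ at $t$. The definition of $t_*$ gives
$$NF(t_*-)\le\nu(t_*)\le NF(t_*).\tag{S.10}$$
Since $2a\kappa=\kappa+1+2/q$, it follows that
$$NJ\ge NF(t_*)t_*^{-\kappa}\ge t_*^{-2a\kappa}\ge t_*^{-\kappa-1}.\tag{S.11}$$
Put $b_N=(Nt_*^{1+2/q})^{-a}$. Raise the middle inequality of (S.11) to the power $a-1/2$, and use $\kappa(2a-1)=1+2/q$. This gives
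$$b_N\le N^{-1/2}\{F(t_*)t_*^{-\kappa}\}^{1/2-1/q}\le v_N.\tag{S.12}$$
Therefore
$$\{\nu(t_*)/N\}^a=\max\{(d/N)^a/t_*,\ b_N\}\le r_N(d,F).\tag{S.13}$$

**Lemma S4.** *Under (4.1),*
$$\|2^{k_N}\|_{\kappa+1}\le C/t_*,\qquad \|n_{k_N}\|_{\kappa+1}\le C\nu(t_*),\qquad \|R_N\|\le CNr_N(d,F).$$

*Proof.* Let $P_k=\mathbb P(k_N\ge k)$. We have
$$h_{li}\le1\{\pi_i<12\cdot2^{-l}\}+2^lh_{li}\pi_i/12 .$$
Sum over $I_k$, take expectations, and bound $\mathbb E\sum h_{li}\pi_i=\mathbb E\sum h_{li}\delta_i$ by (S.1). Half of the left side then appears on the right. After rearranging, for $l\le k+1$,
$$\mathbb E\sum_{i\in I_k}h_{li}\le2\,\mathbb E|I_k|\ \mathbb P(U<12\cdot2^{-l})+2^{l-1}(k+3-l)P_k.\tag{S.14}$$

Let $k_*$ be the least integer with $6\cdot2^{-k_*}\le t_*$, so that $2^{k_*}<12/t_*$. Let $k\ge k_*$. Since $t\nu(t)$ is nonincreasing, (S.10) gives $N\mathbb P(U<6\cdot2^{-k})\le\nu(t_*)\le\nu(2^{-k})/6$. Stage $k+1$ is reached only if $\sum_{i\in I_k}h_{k+1,i}\ge n_k$. Using (S.14) with $l=k+1$, together with $\mathbb E|I_k|\le NP_k$ and $2^k\le\nu(2^{-k})$, we get $n_kP_{k+1}\le\frac73\nu(2^{-k})P_k$. That is,
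$$P_{k+1}\le\tfrac7{12}\,4^{-\kappa-1}P_k,\qquad k\ge k_*.\tag{S.15}$$
Both $2^k$ and $n_k$ grow by a factor of at most four per stage. The first two bounds follow by summing a geometric series.

Next, multiply (S.14) by $2^{l\kappa}$ and sum over $l\le k$ and over $k$. Since $\sum_{k\ge l}\mathbb E|I_k|\le NP_l$,
$$\mathbb E\,\Omega_N\le CN\sum_lP_l2^{l\kappa}\,\mathbb P(U<12\cdot2^{-l})+C\sum_kP_k2^{k(\kappa+1)}.$$
By (S.15), the first sum is at most
$$C\sum_{l\le k_*}2^{l\kappa}\,\mathbb P(U<12\cdot2^{-l})\le C\,\mathbb E\min(2^{k_*},12/U)^\kappa\le CJ.$$
The second sum is at most $Ct_*^{-\kappa-1}\le CNJ$, by (S.11). As $J\ge1$,
$$\|R_N\|\le CN^{1/q}\{\nu(t_*)^a+(NJ)^{1/2-1/q}\}=CN\big[\{\nu(t_*)/N\}^a+v_N\big].$$
The last bound now follows from (S.13). ∎

### S.4 Proof of Theorem 1

Part (a) follows from Lemma S3 with $\tau=N$ and Lemma S4.

For (b), first note that $R_i$ is nondecreasing and that $R_i\le CR_{i-1}$. Indeed, $k_i\le k_{i-1}+1$, and
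$$(\Omega_i-\Omega_{i-1})^{1/(\kappa+1)}\le2^{k_i+1}\le4n_{k_{i-1}}^a .$$
Condition on $\varrho=\max_{b\ge2}R^{(b)}$, which is independent of block 1 and is at least $R_0$. In block 1, let $\tau$ be the first $i$ with $R_i>\varrho$, or $N'$ if there is none. Then $R_\tau\le C\varrho$, and $\tau=N'$ on $\{R^{(1)}\le\varrho\}$. Condition 2 remains true with $N'$ in place of $N$. By Lemma S3 and Markov's inequality,
$$\mathbb P\{N'|\hat\theta^{(1)}-\theta|>C_0\varrho/\alpha,\ R^{(1)}\le\varrho\}\le C\alpha/C_0 .$$
This is at most $\alpha/2$ for $C_0=2C$. The blocks are exchangeable, so $\mathbb P(R^{(1)}>\varrho)\le1/L\le\alpha/2$. This proves coverage.

Lemma S4 gives $\mathbb E\varrho\le CLN'r_{N'}(d,F)$. Replacing $N$ by $N'$ cannot decrease $t_*$ or increase $J$. Hence $r_{N'}(d,F)\le(N/N')r_N(d,F)\le2Lr_N(d,F)$, which proves the length bound.

For (c), put $\vartheta=1/\{a(1+2/q)\}\in(0,1]$. Then $b_N^\vartheta=N^{-a\vartheta}/t_*$ and $ac_q=(1-\vartheta)(a-1/2)$. Thus $d\le N^{c_q}$ implies
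$$(d/N)^a/t_*\le N^{-(1-\vartheta)/2}\,b_N^\vartheta.\tag{S.16}$$
Both $N^{-1/2}$ and $b_N$ are at most $v_N$, so the right side is at most $v_N$. ∎

### S.5 Proofs of Theorem 2 and Corollary 1

Let $F$ be the distribution function of $\pi_0(X)$. By (4.4), $J$ is bounded, and $F(t)t^{-\kappa}\to0$ as $t\to0$. Along a subsequence with $t_*\to0$, (S.12) gives $b_N=o(N^{-1/2})$. Along a subsequence with $t_*$ bounded below, $b_N=O(N^{-a})$. So $b_N=o(N^{-1/2})$ in all cases. By (S.13) and (S.16),
$$Bd/t_*\le N^{1/q}\nu(t_*)^a=o(\sqrt N).\tag{S.17}$$
In particular, $d/t_*\le\nu(t_*)=o(N)$. Also $\|R_N\|=O(\sqrt N)$, by Lemma S4 and Theorem 1(c).

Since $B\to\infty$, we have $\|\bar m-m_0\|_q\le\|[Y]_B-Y\|_q\to0$. Condition 3, Lemma S2(c) and (d), Lemma S4 and (S.7) now give
$$\mathbb E\sum_i\chi_i\hat\omega_i^2g_i(\bar m_i-\hat m_i)^2=o(N),\qquad \mathbb E\sum_i\{\chi_i(\pi_i-\hat\pi_i)^2+1-\chi_i\}=o(N).\tag{S.18}$$

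By Lemma S1, (S.9), Lemma S4 and (S.17), each of the last three terms of (S.8) has sum $o_p(\sqrt N)$. Each also has sum of squares $o_p(N)$. For the last two, this is because their absolute sums are $o_p(\sqrt N)$. For the remaining one, use $(\pi_i\hat\omega_i-1)^2\le\hat\omega_i^2g_i$ and (S.18).

It remains to treat $M_i$. With $e_i=y_i-m_i$ and $\bar e_i=\bar y_i-\bar m_i$,
$$M_i-\frac{\delta_ie_i}{\pi_i}=\chi_i\hat\omega_i(\delta_i-\pi_i)(\bar m_i-\hat m_i)+\chi_i\hat\omega_i\delta_i(\bar e_i-e_i)+\Big(\chi_i\hat\omega_i-\frac1{\pi_i}\Big)\delta_ie_i.$$
The three terms are martingale differences. We show that each has expected sum of squares $o(N)$. For the first, this follows from (S.18). For the second, Lemma S2(b) gives the bound $\|[Y]_B-Y\|_q^2\,O(N)$.

For the third, put $W_i=\pi_i(\chi_i\hat\omega_i-1/\pi_i)^2$, and let $I$ be uniform on $\{1,\ldots,N\}$ and independent of the data. We need $\mathbb E\{W_Iv(x_I)\}\to0$. The variable $\pi_I$ is positive and has a fixed law, so (S.18) implies $W_I\to0$ in probability. Moreover, $W_i\le\chi_i\hat\omega_i^2\pi_i+1/\pi_i$. By Lemma S2(a) and (4.4), $W_I$ is therefore bounded in $L^{(\kappa+1)/2}$. The variable $v(x_I)$ has a fixed law in $L^{q/2}$, and $q/2$ is the finite conjugate exponent. Hölder's inequality shows that $W_Iv(x_I)$ is uniformly integrable, so its mean tends to zero.

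With $\eta_i=m_i+\delta_ie_i/\pi_i$, we have proved
$$\sum_i(\hat\eta_i-\eta_i)=o_p(\sqrt N),\qquad \sum_i(\hat\eta_i-\eta_i)^2=o_p(N).$$
The $\eta_i$ are independent and identically distributed with mean $\theta$ and variance $V$, which is finite by Hölder's inequality and (4.4). The central limit theorem and the law of large numbers complete the proof of Theorem 2. ∎

In Corollary 1, $d\asymp\log N$. For large $N$, a grid point nearest to the true parameter gives a candidate with $L^1$ error $O(1/N)$, which is eventually at most $d/N$. So Condition 2 holds. The step functions give Condition 3, and Theorem 2 applies. ∎

### S.6 Proof of Theorem 3

We use Le Cam's method. Suppose that two finitely supported priors on the class have constant values of $\theta$ that differ by at least $2\epsilon$. Suppose also that the two mixture laws of the observed sample are within total variation distance $1/2$. Any test between them has error probabilities summing to at least $1/2$, which gives the claim about estimators. An interval with coverage $1-\alpha$ contains both values with probability at least $1/2-2\alpha$ under the first mixture, which gives the claim about length. So $\epsilon$ is a lower bound. Below, unused covariates are zero, and $\delta$ is drawn independently of $Y$ given $X$.

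*Part (a).* Let $T=\max(U,t_*)$, and define
$$D=N^{-1/2}J^{-1/2-1/q}\,T^{-\kappa},\qquad \Lambda=J^{-1/q}\,T^{-(\kappa-1)/2}.$$
Then
$$\mathbb ED=v_N,\qquad N\,\mathbb E(TD^2/\Lambda^2)=1,\qquad \mathbb E(T\Lambda^q)=1\ \text{ if }q<\infty.$$
By (S.11),
$$\|D\|_q\le(NJ)^{-1/2}t_*^{-a\kappa}\le1,\qquad D/\Lambda=(NJ)^{-1/2}T^{-(\kappa+1)/2}\le1.$$

Take $X_1=D$, which determines $T$. Let $X_2$ be independent of $X_1$ and uniform on $[0,1)$. As in Robins and Ritov (1997), we hide information in a rough function of $X_2$. Divide $[0,1)$ into $K$ equal intervals, and let $H$ be the image of $X_2$ under a permutation of these intervals. For every permutation, $H$ is uniform and independent of $T$. Put $w=2T/(1+2T)$ and $c=1/24$. For $\sigma=\pm1$, define a law as follows.

- If $H\ge w$, then $\pi_0=T$ and $Y=\sigma cD$.
- If $H<w$, then $\pi_0=1$. In this case $Y=-\sigma cD$ with probability $1/2$, and $Y=\pm\Lambda/2$ with probabilities $(1\pm6\sigma cD/\Lambda)/4$.

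In both cases $m_0=\sigma cX_1$, so $\theta=\sigma v_N/24$. Since $\pi_0\ge T\ge U$, (4.1) holds. For $q<\infty$,
$$\mathbb E|Y|^q\le c^q\,\mathbb ED^q+2^{-q}\,\mathbb E(T\Lambda^q)\le1,$$
and $|Y|\le1$ for $q=\infty$. All these laws thus belong to $\mathcal P(1,p,F)$.

Now draw the permutation uniformly. Except with probability $N^2/K$, the $N$ values of $X_2$ lie in distinct intervals. The indices of their images are then a sample without replacement, independent of the covariates. This sample can be coupled with a sample with replacement, except with probability $N^2/K$. The index determines whether $H<w$ unless its interval contains $w$, which happens for some unit with probability at most $N/K$. Hence each mixture is within $O(N^2/K)$ of the product law in which $H$ is an unobserved uniform variable independent of $X$.

Under that product law, given $X$, the observations $(\delta,Y)=(1,cD)$ and $(1,-cD)$ both have probability $w/2$, because $(1-w)T=w/2$. These probabilities, and the probability of $\delta=0$, do not depend on $\sigma$. Only the sign of the outcome $\pm\Lambda/2$ is informative, and this outcome has probability $w/2\le T$. For $0\le b\le1/2$, the Kullback–Leibler divergence between Bernoulli laws with means $(1\pm b)/2$ is at most $4b^2$. The divergence between the two samples is therefore at most
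$$N\,\mathbb E\{4T(6cD/\Lambda)^2\}=144c^2=1/4.$$
By Pinsker's inequality, their total variation distance is at most $8^{-1/2}$. For large $K$, the distance between the two mixtures is below $1/2$. This proves (a).

*Part (b).* We use a chi-squared calculation of the kind familiar from sparse regression (Cai and Guo, 2017). Put
$$t=t_*,\qquad w=\frac d{18Nt},\qquad \Lambda=w^{-1/q},\qquad r=s-1,\qquad K=\Big\lfloor\frac{p-1}r\Big\rfloor .$$
By (S.10), $w\le F(t)$. Since $r\le p^{1/3}-1$, we have $K\ge p^{2/3}$.

Let $A$ be the union of disjoint events $A_1,\ldots,A_r$, each of probability $w/r$. Let $\varepsilon_1,\ldots,\varepsilon_K$ be independent random signs, independent of these events. The covariates are $\Lambda1_A$ and $\Lambda1_{A_b}\varepsilon_j$, for $b\le r$ and $j\le K$. Outside $A$, set $Y=0$ and $\pi_0=1$. On $A$, let $Y\in\{0,\Lambda\}$.

Under $Q_0$, set $\pi_0=2t$ and $m_0=\Lambda/2$ on $A$. For $\mathbf j\in\{1,\ldots,K\}^r$, define $Q_{\mathbf j}$ by
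$$\pi_0=t(2+\varepsilon_{j_b}),\qquad m_0=\frac{\Lambda}{2+\varepsilon_{j_b}}=\frac{\Lambda(2-\varepsilon_{j_b})}3\qquad\text{on }A_b.$$
All these laws belong to $\mathcal P(s,p,F)$. Their means are $w^a/2$ under $Q_0$ and $2w^a/3$ under every $Q_{\mathbf j}$.

For one observation in $A_b$, the likelihood ratio of $Q_{\mathbf j}$ to $Q_0$ is $1+\varepsilon_{j_b}\psi$. Here $\psi=0$ if $(\delta,Y)=(1,\Lambda)$, $\psi=1$ if $(\delta,Y)=(1,0)$, and $\psi=-t/(1-2t)$ if $\delta=0$. Under $Q_0$ and given $X$, the variable $\psi$ has mean zero and second moment $t+t^2/(1-2t)\le3t/2$. The inner product of the sample likelihood ratios for $\mathbf j$ and $\mathbf j'$ is therefore at most
$$\exp\Big(\frac{3Nwt}{2r}\,\#\{b:j_b=j'_b\}\Big).$$
Since $d\le2r\log p$, we have $3Nwt/(2r)\le(\log p)/6$. For the uniform mixture over $\mathbf j$, the chi-squared divergence from the sample law under $Q_0$ satisfies
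$$1+\chi^2\le\Big(1+\frac{p^{1/6}-1}K\Big)^r\le\exp(p^{-1/6}-p^{-1/3})\le e^{1/4}.$$
The total variation distance is at most $\sqrt{\chi^2}/2<1/2$. Finally, half the difference of the means is $w^a/12\ge\{d/(Nt_*)\}^a/216$. ∎

### S.7 Proofs of Corollaries 2 and 3

In Corollary 2, the order $v_N$ follows from Theorem 1 and Theorem 3(a). If $\mathbb EU^{-\kappa}<\infty$, then $J$ is bounded. Otherwise $F(t)>0$ for all $t>0$, so $t_*\to0$ and $J\to\infty$.

Let $F(t)=t^{\gamma-1}$. The inequality $1/q+1/\gamma<1/2$ is equivalent to $\gamma>\kappa+1$, in which case $J$ is bounded. Suppose that $\gamma\le\kappa+1$. The point $t_1=N^{-q/(q\gamma+2)}$ solves $NF(t)=t^{-1-2/q}$. Moreover,
$$t_1^{\,1/a-1-2/q}=N^{(q-2)/\{(q-1)(q\gamma+2)\}}\ge N^{c_q}\ge d,$$
so $\nu(t_1)=t_1^{-1-2/q}$ and $t_*=t_1$. Hence $J\asymp\log N$ if $\gamma=\kappa+1$, and $J\asymp t_1^{\gamma-1-\kappa}$ if $\gamma<\kappa+1$. Substitution into $v_N$ gives the stated rates. ∎

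In Corollary 3, take $q=\infty$ and $F(t)=t^{\gamma-1}$. Then $t_*=(d/N)^{1/\gamma}\to0$, and the first term of (4.2) is $(d/N)^{1-1/\gamma}$. The order of $J$ is $1$, $\log(N/d)$ or $t_*^{\gamma-2}$, according as $\gamma>2$, $\gamma=2$ or $\gamma<2$. Since $d\ge\log N$, in all three cases
$$r_N(d,F)\asymp N^{-1/2}+(d/N)^{1-1/\gamma}.$$
Theorem 1 with $d=s\log\{p(2N^2+1)\}\asymp s\log p$ gives the upper bounds. The class contains $\mathcal P(s,p,F)$, so the two parts of Theorem 3 with $d=s\log p$ give the lower bounds. ∎
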